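\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\uV}{\underline{V}}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\med}{\bar\tau}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tO}{\widetilde{O}}
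\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\qt}{qt}
\DeclareMathOperator{\greedy}{greedy}

\title{Posterior Sampling with a Dimension-Free Delay Penalty\\
for Reinforcement Learning in Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic linear MDPs with dimension $d$ and horizon $H$ in which each trajectory reaches the learner after a random delay $\tau$. Kuang, Yin, Wang, Wang and Ma gave a regret bound of $\tO(\sqrt{d^3H^3T}+d^2H^2\E[\tau])$ over $T$ steps for posterior sampling in this model. The best delay term known for any algorithm with $\sqrt T$ regret is $\tO(dH^2\E[\tau])$. We show that the dimension can be removed from this term. We first introduce \emph{Delayed-QPSVI}, which acts on a quantile of variance-weighted posterior samples. Its regret is $\tO(dH\sqrt T+dH^2\E[\tau]+d^4H^4)$ for arbitrary initial states. We then add a warm-up that waits for feedback only $H+1$ times. When the initial state is fixed or i.i.d., the regret becomes
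\[
\tO(dH\sqrt T+d^7H^6)+O(H^2\E[\tau]).
\]
The leading term is minimax optimal up to a logarithm, and the delay term contains neither $d$ nor a logarithm. Both algorithms run in polynomial time and need no knowledge of the delays, and the mean delay can be replaced by the median. Our lower bounds show that both delay terms are optimal up to logarithms in their respective settings. For long delays we determine the minimax regret up to an absolute constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

A reinforcement learning (RL) agent improves its policy from the trajectories it has collected. In clinical studies, recommendation and learning from human evaluation, a trajectory may become available long after it was generated, and the agent has to keep acting in the meantime. We ask how much regret this waiting must cost when the agent uses linear function approximation.

Kuang et al.~\cite{kuang} analyzed posterior sampling (PS) for linear MDPs with sub-exponential delays. Their main theorem bounds the regret over $K$ episodes, or $T=KH$ steps, by $\tO(\sqrt{d^3H^3T}+d^2H^2\E[\tau])$. Upper confidence bound (UCB) methods do better. The reduction of Yang et al.~\cite{yang} charges about $H\E[\tau]$ for each policy update, and the minimax optimal algorithms of \cite{he,zhao} update $\tO(dH)$ times. Combining \cite{yang} with \cite{zhao} gives
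\begin{equation}\label{eq:sota}
\tO\big(dH\sqrt T+dH^2\E[\tau]+d^5H^4\big)
\end{equation}
for a fixed initial state. This is the strongest earlier guarantee that we know of.

The factor $d$ in the delay term arises because an optimistic agent may explore one feature direction at a time and wait out a full delay for each. In linear bandits and tabular MDPs, exploring all directions at once avoids this factor \cite{yang,schlisselberg}. Doing so in a linear MDP is harder, because the feature covariance of a policy is unknown and some directions are reached only rarely. Our approach rests on the observation that simultaneous exploration is needed only at the start. Once every policy has small expected uncertainty, the agent may go back to exploring one direction at a time, since waiting has become cheap.

Let $\med\le2\E[\tau]$ be the median delay. Our contributions are the following; Table~\ref{tab:summary} compares them with earlier bounds.
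\begin{itemize}
\item \emph{Delayed Quantile Posterior Sampling Value Iteration} (Delayed-QPSVI) has high-probability regret $\tO(dH\sqrt T+dH^2\med+d^4H^4)$ for arbitrary initial states (Theorem~\ref{thm:one}). It improves the leading term of \cite{kuang} by a factor $\sqrt{dH}$ and needs no tail condition on the delays.
\item Our main result is that its warm-started version, \emph{Warm-QPSVI}, has regret $\tO(dH\sqrt T+d^7H^6)+O(H^2\med)$ for i.i.d.\ initial states (Theorem~\ref{thm:two}). The delay term is smaller than that of \cite{kuang} by a factor $d^2$, and smaller than that of \eqref{eq:sota} by a factor $d$. A single algorithm attains the better of our two bounds, with $\E[\tau]$ in place of $\med$ (Corollary~\ref{cor:best}).
\item We prove that a delay term of order $H^2\tau$ is necessary for a fixed initial state, and one of order $dH^2\tau$ for arbitrary initial states, up to logarithms (Theorem~\ref{thm:lower}). For i.i.d.\ initial states and long constant delays, the minimax regret is $\Theta(H\tau+H^2\tau\log d/\log K)$ (Corollary~\ref{cor:tight}).
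\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{llcccc}
\toprule
Result & Initial states & Exploration & Leading term & Delay term & Other term\\
\midrule
Kuang et al.~\cite{kuang} & arbitrary & PS & $\sqrt{d^3H^3T}$ & $d^2H^2\E[\tau]$ & --\\
Yang et al.~\cite{yang} & fixed & UCB & $\sqrt{d^3H^3T}$ & $dH^2\E[\tau]$ & --\\
\cite{yang} applied to \cite{zhao} & fixed & UCB & $dH\sqrt T$ & $dH^2\E[\tau]$ & $d^5H^4$\\
\textbf{Theorem~\ref{thm:one}} & arbitrary & PS & $dH\sqrt T$ & $dH^2\med$ & $d^4H^4$\\
\textbf{Theorem~\ref{thm:two}} & fixed or i.i.d. & warm-up, PS & $dH\sqrt T$ & $H^2\med$ & $d^7H^6$\\
\midrule
\cite{zhou}, \textbf{Theorem~\ref{thm:lower}(a)} & fixed & lower bound & $dH\sqrt T$ & $H^2\tau$ & --\\
\cite{zhou}, \textbf{Theorem~\ref{thm:lower}(b)} & arbitrary & lower bound & $dH\sqrt T$ & $dH^2\tau$ & --\\
\bottomrule
\end{tabular}
\caption{Regret in linear MDPs with stochastic delays, up to logarithms. The first three rows assume sub-exponential delays. The lower bounds hold for a constant delay $\tau$ and large enough $K$.}
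\label{tab:summary}
\end{table}

\subsection{Related Work}

\textbf{Delayed feedback.} Howson et al.~\cite{howson} obtained additive delay terms in tabular MDPs, and Yang et al.~\cite{yang} made them independent of the numbers of states and actions. Dimension-free delay terms for linear bandits appear in \cite{yang,schlisselberg}. Bounds in terms of delay quantiles were developed in \cite{lancewicki}. Delayed MDPs with adversarial losses obey different rates; see \cite{kulkarni}.

\textbf{Posterior sampling.} Randomized value iteration for linear MDPs is analyzed in \cite{zanette,ishfaq21}, and \cite{ishfaq21,kuang} act on the maximum of several samples. Without delays, an optimistic prior gives expected regret $\tO(dH^{3/2}\sqrt T)$, apart from sampling error \cite{ishfaq24}. Minimax Bayesian regret is known for tabular and linear mixture MDPs \cite{goo}. The idea of acting on a posterior quantile comes from Bayes-UCB \cite{kaufmann} and its tabular RL version \cite{tiapkin}. Kitamura et al.~\cite{kitamura} approximate the UCB bonus of linear bandits by a different ensemble statistic, in the limit of large ensembles.

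\textbf{Batched exploration.} Layer-by-layer exploration of linear MDPs was studied under reachability conditions in \cite{huang,qiao}. Zhang et al.~\cite{zhang25} removed these conditions and achieved reward-free exploration with $H$ deployments. Theirs is the work closest to our warm-up, which follows their plan of truncating poorly covered features and evaluating exploration policies offline. Our soft truncation resembles the contracted features of \cite{cassel}, and barycentric spanners \cite{awerbuch} were used for exploration in low-rank MDPs in \cite{mhammedi}. For regret minimization in linear MDPs, \cite{hu} obtains the rate $T^{3/4}$ with $O(H\log\log T)$ oracle calls. Our lower bounds adapt the combination locks that \cite{huang,zhang22} use to bound the number of batches.

\textbf{RL with function approximation.} Linear MDPs were studied in \cite{jin}. Their minimax regret is $\widetilde\Theta(dH\sqrt T)$ for large $T$ \cite{zhou,he,agarwal}. We take variance- and uncertainty-dependent weights, monotone upper and lower estimates, and rare updates from He et al.~\cite{he}. Splitting all three regression targets around the optimal value function is due to Zhao et al.~\cite{zhao}.

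\section{Preliminaries}\label{sec:prelim}

We consider an episodic MDP $(\cS,\cA,H,\PP,r)$ with a measurable state space, a finite action set, transition kernels $\PP_h$ and rewards $r_h:\cS\times\cA\to[0,1]$. For $f:\cS\to\R$, write $\PP_hf(s,a)$ and $\VV_hf(s,a)$ for the mean and variance of $f$ under $\PP_h(\cdot|s,a)$.

\begin{definition}[Linear MDP \cite{jin}]\label{def:linear}
There is a known map $\phi:\cS\times\cA\to\R^d$ with $\|\phi\|\le1$, and there are unknown vectors $\theta_h$ and $\R^d$-valued signed measures $\mu_h$, such that
\[
\PP_h(\cdot|s,a)=\phi(s,a)^\top\mu_h(\cdot),\qquad r_h(s,a)=\phi(s,a)^\top\theta_h .
\]
Moreover, $\|\theta_h\|\le\sqrt d$, and $\|\int f\,d\mu_h\|\le\sqrt d\,\|f\|_\infty$ for all bounded measurable $f$.
\end{definition}

Let $V_h^\pi$ and $V_h^*$ be the value function of a policy $\pi$ and the optimal value function, with $V_{H+1}^*=0$. In episode $k$ the learner runs a policy $\pi_k$ from a state $s_1^k$. Its regret is
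\[
R(T)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big),\qquad T=KH.
\]
The initial states are \emph{arbitrary} if $s_1^k$ may depend in any way on the earlier episodes. They are \emph{i.i.d.} if each is a fresh draw from an unknown distribution. The latter case includes a fixed initial state.

We fix $\delta\in(0,1)$ and put $\iota=\log(20dHK/\delta)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|x\|_A^2=x^\top Ax$, and $[x]_{[a,b]}$ for the projection of $x$ onto $[a,b]$. Ties between actions are broken by a fixed order.

\subsection{Delayed Feedback Model}

\begin{definition}[Episodic delays \cite{howson,kuang}]
Episode $i$ has a delay $\tau_i\in\{0,1,\dots\}\cup\{\infty\}$. The learner chooses $\pi_k$ using only its own randomness and the trajectories, labeled by episode, with indices in $O_k=\{i:i+\tau_i<k\}$.
\end{definition}

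\begin{assumption}\label{ass:delay}
The delays are i.i.d.\ and independent of all other sources of randomness. Their median $\med=\min\{t\in\mathbb Z_{\ge0}:\Pr(\tau\le t)\ge1/2\}$ is finite.
\end{assumption}

Markov's inequality gives $\med\le2\E[\tau]$. The assumption covers the sub-exponential delays of \cite{kuang}. It also allows an infinite mean and lost trajectories.

\section{Delayed Quantile Posterior Sampling Value Iteration}\label{sec:qpsvi}

Algorithm~\ref{alg:one} maintains upper and lower estimates $Q_h,\uQ_h$, a width $b_h$ and a weight function $\sigma_h$. A superscript $k$ denotes the version in force during episode $k$.

\textbf{Weighted regression on delayed data.} Put $\phi_h^i=\phi(s_h^i,a_h^i)$ and $\sigma_{i,h}=\sigma_h^i(s_h^i,a_h^i)$. Thus a trajectory is weighted by the function that was in force when it was \emph{played}, so its weights do not depend on later transitions. At episode $k$, define
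\begin{gather*}
\Omega_h^k=\lambda I+\sum_{i\in O_k}\sigma_{i,h}^{-2}\phi_h^i(\phi_h^i)^\top,\\
\widehat r_h=\phi^\top(\Omega_h^k)^{-1}\sum_{i\in O_k}\sigma_{i,h}^{-2}\phi_h^i\,r_h(s_h^i,a_h^i),\qquad
\hP_hf=\phi^\top(\Omega_h^k)^{-1}\sum_{i\in O_k}\sigma_{i,h}^{-2}\phi_h^i\,f(s_{h+1}^i).
\end{gather*}

\textbf{Optimism via a posterior quantile.} Write $\widehat r_h+\hP_hV_{h+1}=\phi^\top\widehat w$. The algorithm draws $M$ samples $\widehat w+\xi^m$ from the inflated Gaussian posterior $\mathcal N(\widehat w,4\beta^2(\Omega_h^k)^{-1})$ and uses the upper quartile of their predictions. We write $\qt_m x_m$ for the $(M/4)$-th largest of $x_1,\dots,x_M$. With $M=\tO(d)$, the quartile of the perturbations is within a constant factor of the confidence width at all state-action pairs simultaneously (Lemma~\ref{lem:quartile}). It therefore acts as a confidence bonus, and the lower bound of \cite{hamidi} for ordinary linear Thompson sampling does not apply.

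A guarantee for all directions needs $M\ge d$, since otherwise some direction is orthogonal to every $\xi^m$. We therefore do not use Lemma~B.5 of \cite{kuang}, whose proof with logarithmic $M$ treats the perturbations at all pairs as one scalar Gaussian.

\begin{algorithm}[ht]
\caption{Delayed-QPSVI}\label{alg:one}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $\lambda=H^{-2}$, $\beta=c_\beta\sqrt{d\iota}$, $M=4\lceil c_Md\iota\rceil$, $\kappa=d^2H\iota^2$.
\State Set $Q_h\equiv H-h+1$ and $\uQ_h\equiv0$ for $h\in[H]$, and $V_{H+1}=\uV_{H+1}\equiv0$.
\For{$k=1,\dots,K$}
\If{$k=1$, or $\det\Omega_h^k>2\det\overline\Omega_h$ for some $h$} \Comment{an \emph{update}}
\For{$h=H,\dots,1$}
\State $\overline\Omega_h\gets\Omega_h^k$, \quad $b_h\gets\beta\|\phi\|_{\overline\Omega_h^{-1}}$
\State Draw $\xi^1,\dots,\xi^M$ i.i.d.\ from $\mathcal N(0,4\beta^2\overline\Omega_h^{-1})$, and set $u_h\gets\qt_m\phi^\top\xi^m$
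\State $Q_h\gets\min\{Q_h,[\widehat r_h+\hP_hV_{h+1}+u_h]_{[0,H]}\}$, \quad $V_h\gets\max_aQ_h(\cdot,a)$
\State $\uQ_h\gets\max\{\uQ_h,[\widehat r_h+\hP_h\uV_{h+1}-u_h]_{[0,H]}\}$, \quad $\uV_h\gets\max_a\uQ_h(\cdot,a)$
\State $\widehat v_h\gets\big[\hP_h(V_{h+1}^2)-([\hP_hV_{h+1}]_{[0,H]})^2\big]_{[0,H^2]}$, \quad $\Gamma_h\gets|Q_h-\uQ_h|$
\State $\sigma_h^2\gets1+\widehat v_h+\kappa H(b_h+\Gamma_h)$
\EndFor
\EndIf
\State Play the policy $\pi_k$ that is greedy for $Q_1,\dots,Q_H$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
Let $c_M$ and then $c_\beta$ be sufficiently large absolute constants. Under Assumption~\ref{ass:delay}, for every linear MDP and arbitrary initial states, Delayed-QPSVI satisfies, with probability at least $1-\delta$,
\[
R(T)\le C\big(dH\iota\sqrt T+dH^2\iota\,\med+(dH\iota)^4\big).
\]
\end{theorem}

\textbf{On the complexity bound.} The first term matches the $\Omega(dH\sqrt T)$ lower bound of \cite{zhou} up to the factor $\iota$. The last term is smaller than its counterpart in \eqref{eq:sota} by a factor $d$. The first two rows of Table~\ref{tab:summary} have no such term, and they can be smaller when $K$ is below about $d^5H^4$.

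\subsection{Sketch of the analysis}

The regret is controlled by the sum of the widths $b_h^k$ along the trajectories. Each episode has delay at most $\med$ with probability at least $1/2$, independently of its trajectory. It therefore suffices to bound the sum over these fast episodes. Call $(k,h)$ \emph{stale} if the determinant of the design matrix of the fast episodes at step $h$ has more than doubled in the last $\med$ episodes. The other pairs can be treated as if there were no delay, and there are only $O(dH\iota\med)$ stale pairs. Delay thus costs
\begin{equation}\label{eq:cost}
O(dH\iota\,\med\,\omega),
\end{equation}
where $\omega$ is the largest conditional expectation of a width truncated at $H$. Theorem~\ref{thm:one} uses the trivial bound $\omega\le H$. The proof is in Appendix~\ref{app:one}.

\section{Dimension-Free Delay via a Batched Warm-up}\label{sec:warm}

Now suppose the initial states are i.i.d. By \eqref{eq:cost}, we can remove $d$ from the delay term by making the expected width of every policy $O(H/(d\iota))$. This accuracy needs only $\mathrm{poly}(d,H,\iota)$ trajectories. The task is to collect them while waiting for feedback only $O(H)$ times.

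The warm-up has a parameter $L\in[H]$, the number of steps it explores per wait. The main case is $L=1$. Set
\begin{gather*}
J=\lceil d^2HL\iota^2\rceil,\qquad \epsilon=\frac1{2J},\qquad \gamma=\lceil c_\gamma d^3H^2\iota^3J\rceil,\qquad \lambda_0=\lceil8\iota\rceil,\\
n=6\gamma J\ \text{ if }L=1,\qquad n=6\gamma J^2(2d)^L\ \text{ if }L\ge2 .
\end{gather*}

\textbf{Batches.} To \emph{run a batch} with a randomized policy $\rho$, we play $\rho$ with fresh randomness in each episode until $n$ trajectories of this batch have arrived. We keep the first $n$ arrivals, breaking ties by episode index. Each step $t$ is assigned the trajectories $\cD_t$ kept from one batch, and we put
\begin{equation}\label{eq:warmreg}
\Lambda_t=\lambda_0I+\sum_{i\in\cD_t}\phi_t^i(\phi_t^i)^\top,\qquad
\tP_tf=\phi^\top\Lambda_t^{-1}\sum_{i\in\cD_t}\phi_t^if(s_{t+1}^i).
\end{equation}
An initial batch $\cD_0$ defines $\tP_0f=\frac1n\sum_{i\in\cD_0}f(s_1^i)$. These operators act entrywise on matrix-valued functions.

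\textbf{Simulated exploration.} For each explored step $t$ we keep a matrix $B_t\succ0$ and measure the lack of coverage of a state by
\[
g_t(s)=\min\big\{1,\max_a\|\phi(s,a)\|_{B_t^{-1}}^2\big\}.
\]
To explore step $h$, we run $J$ rounds of adaptive exploration inside the estimated model of steps $1,\dots,h-1$. These rounds involve no waiting. A simulated trajectory is discounted by $1-g_t(s_t)$ at step $t$, so poorly covered states do not affect the estimates. The $J$ policies found are then played together in one batch.

\textbf{Two subroutines.} For a linear or quadratic form $\ell$ in $\phi$, the rule $\greedy(\ell)$ rounds each entry of the coefficient vector or matrix to the nearest multiple of $\epsilon/(dH)$. It then maximizes the rounded form over actions. This maximizes $\ell$ to within $\epsilon/H$.

The \emph{spanner policy} $\upsilon$ picks uniformly from a list $a_1,\dots,a_d$ of actions, depending on $s$, such that every $\phi(s,a)$ equals $\sum_i\alpha_i\phi(s,a_i)$ with all $|\alpha_i|\le2$. Such a list exists and can be computed in polynomial time \cite{awerbuch}. If the features at $s$ span fewer than $d$ dimensions, we pad the list arbitrarily.

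\begin{algorithm}[ht]
\caption{Warm-QPSVI}\label{alg:two}
\begin{algorithmic}[1]
\State Run the updates of Algorithm~\ref{alg:one} from episode $1$ on, but override its policy during the batches below.
\State Run a batch with $\upsilon$ to obtain $\cD_0$.
\For{$h=1,\,L+1,\,2L+1,\dots$ with $h\le H$}
\State $A_1\gets(J/n)I$
\For{$j=1,\dots,J$} \Comment{no episodes are played in this loop}
\State $\psi\gets A_j^{-1/2}\phi/\max\{1,\|\phi\|_{A_j^{-1}}\}$
\State $\pi_h^j\gets\greedy(\phi^\top A_j^{-1}\phi)$, \quad $G_h(s)\gets(\psi\psi^\top)(s,\pi_h^j(s))$
\For{$t=h-1,\dots,1$}
\State $\pi_t^j\gets\greedy(\tP_t\tr G_{t+1})$, \quad $G_t(s)\gets(1-g_t(s))\,(\tP_tG_{t+1})(s,\pi_t^j(s))$
\EndFor
\State $\widehat F_j\gets\tP_0G_1$, \quad $A_{j+1}\gets A_j^{1/2}\big(I+(\widehat F_j+\epsilon I)_+\big)A_j^{1/2}$ \Comment{$(\cdot)_+$: positive part}
\EndFor
\State Let $\rho$ draw $j\in[J]$ uniformly, follow $\pi^j$ through step $h$, and then follow $\upsilon$.
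\State Run a batch with $\rho$, and use it as $\cD_t$ for $h\le t\le\min\{h+L-1,H\}$.
\State $B_h\gets A_{J+1}$, and $B_t\gets\Lambda_t/\gamma$ for the other steps $t$ in this range.
\EndFor
\State Play the greedy policy of Algorithm~\ref{alg:one} in all remaining episodes.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main result]\label{thm:two}
Let $c_M,c_\beta$ be as in Theorem~\ref{thm:one}, and let $c_\gamma$ be a sufficiently large absolute constant. Suppose Assumption~\ref{ass:delay} holds and the initial states are i.i.d. For every linear MDP, with probability at least $1-\delta$, Warm-QPSVI with $L=1$ satisfies
\[
R(T)\le C\big(dH\iota\sqrt T+H^2\med+d^7H^6\iota^7\big).
\]
With $2\le L\le H$ it satisfies, with the same probability,
\[
R(T)\le C\big(dH\iota\sqrt T+H^2\med/L+(2d)^L(dH\iota)^9\big).
\]
\end{theorem}

The warm-up pays off only when delays are long, and the learner can test whether they are. This gives a bound that is never worse than \eqref{eq:sota}, up to logarithms.

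\begin{corollary}\label{cor:best}
In the setting of Theorem~\ref{thm:two}, there is an algorithm that does not know the delay distribution and satisfies, with probability at least $1-3\delta$,
\[
R(T)\le C\Big(dH\iota\sqrt T+(dH\iota)^4+\min\big\{dH^2\iota\,\E[\tau],\ H^2\E[\tau]+d^7H^6\iota^7\big\}\Big).
\]
\end{corollary}

\textbf{On the analysis.} We show that every policy has expected discounted lack of coverage at most $3d\iota/J$ at every explored step (Lemma~\ref{lem:cover}). This makes the simulation accurate, and an accurate simulation gives the same bound at the next step. The bound therefore does not deteriorate with $h$, and no reachability condition is needed. The proofs are in Appendix~\ref{app:two}.

\textbf{On computation.} All functions in the two algorithms are stored through their parameters and evaluated only at visited states. The running time is polynomial in $d,H,K,|\cA|$ and $\iota$. We do not attempt to match the $\tO(dHK)$ cost reported in \cite{kuang} for Langevin sampling.

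\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $H\ge2$, and let every delay equal a known integer $\tau\ge1$. For every learner the following hold.
\begin{enumerate}
\item[(a)] There is a linear MDP with a fixed initial state on which
\[
\E[R(T)]\ge cH\min\Big\{K,\ \tau\Big(1+\frac{H\log d}{\log(d\tau)}\Big)\Big\}.
\]
\item[(b)] There are a linear MDP and a sequence of initial states, fixed in advance, on which
\[
\E[R(T)]\ge cH\min\Big\{K,\ d\tau\Big(1+\frac{H}{\log(2\tau)}\Big)\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (b) shows that Theorem~\ref{thm:two} cannot extend to arbitrary initial states. The logarithm in part (a) is not an artifact of the proof, since Theorem~\ref{thm:two} matches it for a suitable $L$.

\begin{corollary}\label{cor:tight}
Let $d\ge3$, $H\ge2$, $\delta=1/T$ and $K\ge(dH\iota)^{36}$. For a constant delay $\tau$ with $d\iota\sqrt T\le\tau\le K/H$, the minimax expected regret over linear MDPs with i.i.d.\ initial states is, up to absolute constants,
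\[
H\tau+H^2\tau\,\frac{\log d}{\log K}.
\]
\end{corollary}

Both results are proved in Appendix~\ref{app:lower}.

\section{Conclusion}

Up to logarithms and to additive terms that do not involve the delay, delayed trajectories cost $H^2\tau$ in a linear MDP with i.i.d.\ initial states and $dH^2\tau$ with arbitrary ones. Posterior sampling attains both rates together with the optimal leading term, with the help of a warm-up in the first case. We have no reason to think that the terms $d^4H^4$ and $d^7H^6$ are optimal. It is also open whether posterior randomness alone, without an explicit warm-up, can give a dimension-free delay term.

\appendix

\section{Some Properties}

\begin{lemma}[Total variance]\label{lem:totalvar}
For every policy $\pi$ and every initial state, $\E_\pi\sum_{h=1}^H\VV_hV_{h+1}^*(s_h,a_h)\le2H^2$.
\end{lemma}

\begin{proof}
Put $y_h=\PP_hV_{h+1}^*(s_h,a_h)$, so that $0\le y_h\le V_h^*(s_h)\le H$. The expectation equals
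\[
\E_\pi\sum_h\big(V_{h+1}^*(s_{h+1})^2-y_h^2\big)\le\E_\pi\sum_h\big(V_h^*(s_h)^2-y_h^2\big)\le2H\,\E_\pi\sum_h\big(V_h^*(s_h)-y_h\big).
\]
The last expectation telescopes to $V_1^*(s_1)\le H$.
\end{proof}

\begin{lemma}[Spanner policy]\label{lem:spanner}
For all $s,a,t$, all bounded $f\ge0$ and all $B\succeq0$,
\[
\PP_tf(s,a)\le2d\,\E_{a'\sim\upsilon(s)}\PP_tf(s,a'),\qquad
\|\phi(s,a)\|_B^2\le4d^2\,\E_{a'\sim\upsilon(s)}\|\phi(s,a')\|_B^2 .
\]
\end{lemma}

\begin{proof}
Write $\phi(s,a)=\sum_i\alpha_i\phi(s,a_i)$ with $|\alpha_i|\le2$. Then $\PP_tf(s,a)=\sum_i\alpha_i\PP_tf(s,a_i)\le2\sum_i\PP_tf(s,a_i)$. The triangle and Cauchy--Schwarz inequalities give $\|\phi(s,a)\|_B^2\le4d\sum_i\|\phi(s,a_i)\|_B^2$.
\end{proof}

\section{Regret Analysis for Delayed-QPSVI}\label{app:one}

Let $\cF_k$ be generated by the trajectories and delays of episodes $1,\dots,k-1$, whether or not they have arrived, and by the learner's random draws up to the start of episode $k$. For arbitrary initial states, include $s_1^k$ in $\cF_k$; for i.i.d.\ initial states, do not. Write $\E_k=\E[\cdot|\cF_k]$ and
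\[
b_{k,h}=b_h^k(s_h^k,a_h^k),\qquad \bar b_{k,h}=\min\{H,b_{k,h}\},\qquad x_{k,h}=\phi_h^k/\sigma_{k,h}.
\]
The following facts hold deterministically, the second by Lemma~\ref{lem:det}(a):
\begin{equation}\label{eq:basic}
1\le\sigma_{k,h}^2\le\bar\sigma^2:=4\kappa\beta H^2,\qquad
\overline\Omega_h^k\preceq\Omega_h^k\preceq2\overline\Omega_h^k,\qquad
\log\frac{\det(\lambda I+\sum_{k\le K}x_{k,h}x_{k,h}^\top)}{\det(\lambda I)}\le2d\iota .
\end{equation}

We prove a statement that also covers the use of Algorithm~\ref{alg:one} inside Algorithm~\ref{alg:two}. Theorem~\ref{thm:one} is the case $\cK=[K]$, with $\omega\le H$.

\begin{proposition}\label{prop:master}
Run the updates of Algorithm~\ref{alg:one} throughout, but play its greedy policy only on a set $\cK$ of episodes with $\{k\in\cK\}\in\cF_k$. Let $\omega=\max_{k\in\cK,\,h\in[H]}\E_k\bar b_{k,h}$, with $\omega=0$ if $\cK$ is empty. With probability at least $1-\delta/2$,
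\[
\sum_{k\in\cK}(V_1^*-V_1^{\pi_k})(s_1^k)\le C\big(dH\iota\sqrt T+(dH\iota)^4+dH\iota\,\med\,\omega\big).
\]
\end{proposition}

In the rest of this appendix we assume $K\ge\max\{d,H,\kappa,\beta,M\}$. Otherwise $HK\le C(dH\iota)^4$ and the proposition is trivial. Under this assumption, the constants in our covering bounds do not depend on $c_\beta$.

\begin{proof}[Proof of Proposition~\ref{prop:master}]
We work on the event of Lemma~\ref{lem:conf} and apply Lemma~\ref{lem:mult} three times. The total failure probability is at most $\delta/5+3e^{-\iota}\le\delta/2$. Lemma~\ref{lem:conf} gives pointwise inequalities between $\cF_k$-measurable functions, so we may integrate them against the conditional law of episode $k$. Put
\[
W=\sum_{k\in\cK}\sum_h\E_k\bar b_{k,h},\qquad \Delta=dH\iota\,\med\,\omega+dH^2\iota .
\]

\textbf{Step 1: bounding regret by widths.} Since $Q_h^k$, $\uQ_h^k$ and their Bellman backups lie in $[0,H]$, inequalities \eqref{eq:up} and \eqref{eq:low} remain true with $\min\{H,b_h^k\}$ in place of $b_h^k$. Let $k\in\cK$. Using $V_1^*\le V_1^k$ and unrolling \eqref{eq:up} along the greedy policy, we get $\E_k(V_1^*-V_1^{\pi_k})(s_1^k)\le3\sum_h\E_k\bar b_{k,h}$. Lemma~\ref{lem:mult} yields
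\begin{equation}\label{eq:regW}
\sum_{k\in\cK}(V_1^*-V_1^{\pi_k})(s_1^k)\le6W+H\iota .
\end{equation}
Similarly, $\Gamma_h^k\le\PP_h(V_{h+1}^k-\uV_{h+1}^k)+6\min\{H,b_h^k\}$. For the greedy action $a$ at $s$ we have $(V_h^k-\uV_h^k)(s)\le\Gamma_h^k(s,a)$. Unrolling gives
\begin{equation}\label{eq:gap}
\E_k\Gamma_h^k(s_h^k,a_h^k)\le6\sum_{t\ge h}\E_k\bar b_{k,t}\qquad(k\in\cK).
\end{equation}

\textbf{Step 2: bounding the delayed error.} Let $I_k=\ind\{\tau_k\le\med\}$ and $\Sigma_h^k=\lambda I+\sum_{1\le i<k}I_ix_{i,h}x_{i,h}^\top$, where the sum is empty for $k\le1$. Call $(k,h)$ \emph{stale} if $\det\Sigma_h^k>2\det\Sigma_h^{k-\med}$, and \emph{fresh} otherwise. This property is $\cF_k$-measurable. By Lemma~\ref{lem:stale}, stale pairs contribute at most $3dH\iota\med\omega$ to $W$. Define
\[
X_k=\ind\{k\in\cK\}\,I_k\sum_{h:\,(k,h)\text{ fresh}}\bar b_{k,h}\in[0,H^2].
\]
The variable $I_k$ has mean at least $1/2$ and is independent of $\cF_k$ and trajectory $k$ jointly. By this and Lemma~\ref{lem:mult}, fresh pairs contribute at most $2\sum_k\E_kX_k\le4\sum_kX_k+4H^2\iota$ to $W$.

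By Lemma~\ref{lem:det}(b) and \eqref{eq:basic},
\begin{equation}\label{eq:pot}
\sum_{k,h}I_k\min\big\{1,\|x_{k,h}\|_{(\Sigma_h^k)^{-1}}^2\big\}\le4dH\iota .
\end{equation}
Let $\mathcal G$ be the set of fresh pairs with $k\in\cK$, $I_k=1$ and $\|x_{k,h}\|_{(\Sigma_h^k)^{-1}}\le1$. Put $S=\sum_{\mathcal G}b_{k,h}$. By \eqref{eq:pot}, at most $4dH\iota$ pairs outside $\mathcal G$ contribute to $\sum_kX_k$, and each contributes at most $H$. Hence
\begin{equation}\label{eq:WS}
W\le4S+C\Delta .
\end{equation}

\textbf{Step 3: bounding the weights.} Lemma~\ref{lem:stale}, the Cauchy--Schwarz inequality and \eqref{eq:pot} give
\begin{equation}\label{eq:S}
S^2\le16\beta^2dH\iota\sum_{\mathcal G}\sigma_{k,h}^2 .
\end{equation}
Let $Y_k=\ind\{k\in\cK\}\sum_h(1+\VV_hV_{h+1}^*+2\kappa H\Gamma_h^k)(s_h^k,a_h^k)\in[0,3\kappa H^3]$. Lemma~\ref{lem:totalvar} and \eqref{eq:gap} give $\sum_k\E_kY_k\le3KH^2+12\kappa H^2W$. By \eqref{eq:var}, Lemma~\ref{lem:mult} and \eqref{eq:WS},
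\[
\sum_{\mathcal G}\sigma_{k,h}^2\le\sum_kY_k+2\kappa HS\le C\big(KH^2+\kappa H^2(S+\Delta)\big).
\]
Substituting this and the values of $\beta$ and $\kappa$ into \eqref{eq:S}, we obtain
\[
S^2\le Cd^2H^2\iota^2T+C(dH\iota)^4(S+\Delta).
\]
Since $\sqrt{(dH\iota)^4\Delta}\le(dH\iota)^4+\Delta$, it follows that $S\le C(dH\iota\sqrt T+(dH\iota)^4+\Delta)$. Together with \eqref{eq:regW} and \eqref{eq:WS}, this proves the proposition.
\end{proof}

\subsection{Counting stale pairs}

\begin{lemma}\label{lem:stale}
There are at most $3dH\iota\med$ stale pairs. Every fresh pair satisfies
$b_{k,h}\le2\beta\sigma_{k,h}\|x_{k,h}\|_{(\Sigma_h^k)^{-1}}$.
\end{lemma}

\begin{proof}
Fix $h$ and consider $\sum_{k\le K}\log(\det\Sigma_h^k/\det\Sigma_h^{k-\med})$. Each one-episode increment of $\log\det\Sigma_h^k$ is counted at most $\med$ times, so the sum is at most $2d\iota\med$. All terms are nonnegative, and each stale pair contributes more than $\log2>2/3$. This proves the first claim.

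If $i<k-\med$ and $\tau_i\le\med$, then $i\in O_k$. Hence $\Sigma_h^{k-\med}\preceq\Omega_h^k$. For a fresh pair, Lemma~\ref{lem:det}(a) and \eqref{eq:basic} give $\Sigma_h^k\preceq2\Sigma_h^{k-\med}\preceq4\overline\Omega_h^k$. This proves the second claim.
\end{proof}

\subsection{Anti-concentration and concentration of the quartile}

\begin{lemma}\label{lem:quartile}
With probability at least $1-\delta/10$, at every update and every step $h$ we have $b_h\le u_h\le2b_h$ on $\cS\times\cA$, and $\max_m\|\xi^m\|\le K^5$.
\end{lemma}

\begin{proof}
Fix an update and a step, and condition on the past. Write $\xi^m=2\beta\overline\Omega_h^{-1/2}z^m$ with independent standard Gaussian vectors $z^m$. For large $c_M$, Lemma~\ref{lem:standard}(a) shows that, with probability at least $1-e^{-\iota}$, the empirical measure of $z^1,\dots,z^M$ is within $0.05$ of the Gaussian measure on every halfspace.

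A standard normal variable exceeds $1/2$ with probability greater than $0.30$, and exceeds $1$ with probability less than $0.16$. So for every $x\ne0$, more than $M/4$ of the numbers $x^\top z^m$ exceed $\|x\|/2$, and fewer than $M/4$ exceed $\|x\|$. Thus $\|x\|/2\le\qt_mx^\top z^m\le\|x\|$ for all $x$. Take $x=2\beta\overline\Omega_h^{-1/2}\phi(s,a)$, whose norm is $2b_h(s,a)$.

By Gaussian concentration of the norm, with probability at least $1-e^{-\iota}$ all $m$ satisfy $\|z^m\|\le\sqrt d+\sqrt{2(\iota+\log M)}\le4K$. Then $\|\xi^m\|\le8\beta HK\le K^5$. A union bound over the at most $HK$ pairs of an update and a step completes the proof.
\end{proof}

\subsection{Concentration of the regressions}

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta/5$, the following hold on $\cS\times\cA$ for all $k$ and $h$:
\begin{align}
r_h+\PP_hV_{h+1}^k&\le Q_h^k\le r_h+\PP_hV_{h+1}^k+3b_h^k,\label{eq:up}\\
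r_h+\PP_h\uV_{h+1}^k-3b_h^k&\le\uQ_h^k\le r_h+\PP_h\uV_{h+1}^k,\label{eq:low}\\
\VV_hV_{h+1}^*&\le(\sigma_h^k)^2\le1+\VV_hV_{h+1}^*+2\kappa H(b_h^k+\Gamma_h^k).\label{eq:var}
\end{align}
Moreover,
\begin{equation}\label{eq:sand}
\uV_h^k\le V_h^*\le V_h^k,\qquad \PP_h(V_{h+1}^k-\uV_{h+1}^k)\le\Gamma_h^k .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: function classes.} Each update after the first more than doubles $\prod_h\det\overline\Omega_h$. By \eqref{eq:basic}, there are at most $N=\lfloor4dH\iota\rfloor$ updates. Let $\mathcal V_{H+1}=\{0\}$. For $h\le H$, let $\mathcal V_h$ consist of the functions
\begin{gather*}
s\mapsto\max_a\Big[\min_{j\le N}\big(\phi(s,a)^\top w^j+\qt_m\phi(s,a)^\top\xi^{j,m}\big)\Big]_{[0,H-h+1]},\\
s\mapsto\max_a\Big[\max_{j\le N}\big(\phi(s,a)^\top w^j-\qt_m\phi(s,a)^\top\xi^{j,m}\big)\Big]_{[0,H]},
\end{gather*}
where all vectors have norm at most $K^5$. The regression vectors of the algorithm have norm at most $\lambda^{-1}K(H+1)\le K^5$. So $V_h^k,\uV_h^k\in\mathcal V_h$ on the event of Lemma~\ref{lem:quartile}.

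Minima, maxima, quartiles and projections are $1$-Lipschitz in the sup norm. Hence $\mathcal V_h$ has a $K^{-2}$-net in the sup norm of log-cardinality at most $CNMd\iota\le C\kappa d\iota$. Let $\varphi(y)=y^2/(2H)$, which is $1$-Lipschitz on $[0,H]$. We apply Lemma~\ref{lem:bernstein} twice:
\begin{itemize}
\item with $\zeta=1$, to the class $\{V_{h+1}^*,\varphi(V_{h+1}^*)\}$;
\item with $\zeta=\kappa$, to the class $\{V-V_{h+1}^*,\ \varphi(V)-\varphi(V_{h+1}^*):V\in\mathcal V_{h+1}\}$.
\end{itemize}
These two events and that of Lemma~\ref{lem:quartile} hold together with probability at least $1-\delta/5$. The rest of the proof is deterministic. We use induction over updates and, within an update, backward induction over $h$.

\textbf{Step 2: regression errors.} Consider step $h$ of an update at episode $k$. Let $f$ be one of $V_{h+1}^k$, $\uV_{h+1}^k$ and $\varphi(V_{h+1}^k)$. Let $f^*=V_{h+1}^*$ in the first two cases and $f^*=\varphi(V_{h+1}^*)$ in the third.

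Take $i\in O_k$, so that $i<k$. Monotonicity of the estimates and the induction hypothesis give
\[
\uV_{h+1}^i\le\uV_{h+1}^k\le V_{h+1}^*\le V_{h+1}^k\le V_{h+1}^i .
\]
Therefore $|f-f^*|\le V_{h+1}^i-\uV_{h+1}^i\le H$. By \eqref{eq:sand} and \eqref{eq:var} for episode $i$, at the pair $(s_h^i,a_h^i)$ we have
\[
\kappa\VV_h(f-f^*)\le\kappa H\Gamma_h^i\le\sigma_{i,h}^2,\qquad
\VV_hf^*\le\VV_hV_{h+1}^*\le\sigma_{i,h}^2 .
\]
Since $\Omega_h^k\succeq\overline\Omega_h^i$ and $c_\beta\ge1$, we also have $\kappa H\sqrt{d\iota}\,\|\phi_h^i\|_{(\Omega_h^k)^{-1}}\le\kappa Hb_{i,h}\le\sigma_{i,h}^2$. So both $f^*$ and $f-f^*$ satisfy \eqref{eq:berncond}, each with its own value of $\zeta$.

With $\eta_i(f)=f(s_{h+1}^i)-\PP_hf(s_h^i,a_h^i)$,
\[
(\hP_h-\PP_h)f=\phi^\top(\Omega_h^k)^{-1}\Big(\sum_{i\in O_k}\sigma_{i,h}^{-2}\phi_h^i\eta_i(f)-\lambda\int f\,d\mu_h\Big),
\qquad \widehat r_h-r_h=-\lambda\phi^\top(\Omega_h^k)^{-1}\theta_h .
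\]
The vectors $\lambda\int f\,d\mu_h$ and $\lambda\theta_h$ have $(\Omega_h^k)^{-1}$-norm at most $\sqrt d$. By Lemma~\ref{lem:bernstein}, the sum has norm at most $C\sqrt{d\iota}$. For large $c_\beta$ we conclude that
\begin{equation}\label{eq:regerr}
|(\hP_h-\PP_h)f|\le b_h^k/2,\qquad|\widehat r_h-r_h|\le b_h^k/2 .
\end{equation}

\textbf{Step 3: closing the induction.} Put $y=r_h+\PP_hV_{h+1}^k\in[0,H-h+1]$. By \eqref{eq:regerr} and Lemma~\ref{lem:quartile}, the new candidate for $Q_h$ lies in $[y,y+3b_h^k]$, also after projection onto $[0,H]$. The previous $Q_h$ is at least $y$. Indeed, it either equals $H-h+1$, or satisfies \eqref{eq:up} with a value function that is at least $V_{h+1}^k$. This proves \eqref{eq:up}, and \eqref{eq:low} follows symmetrically. The Bellman optimality equation then gives the first part of \eqref{eq:sand}, and subtracting \eqref{eq:low} from \eqref{eq:up} gives the second.

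Next, \eqref{eq:regerr} gives $|\widehat v_h-\VV_hV_{h+1}^k|\le2Hb_h^k$. Both $\PP_h((V_{h+1}^k)^2-(V_{h+1}^*)^2)$ and $(\PP_hV_{h+1}^k)^2-(\PP_hV_{h+1}^*)^2$ lie in $[0,2H\Gamma_h^k]$. Hence $|\widehat v_h-\VV_hV_{h+1}^*|\le2H(b_h^k+\Gamma_h^k)$. This implies \eqref{eq:var}, because $\kappa\ge2$.
\end{proof}

In the next lemma the dimension and the logarithm of the covering number enter additively, as in the Bernstein inequality of \cite{faury}. This is what allows $\kappa$ to be of order $d^2H$.

\begin{lemma}\label{lem:bernstein}
Fix $\zeta\in[1,K]$. For each $h$, let $\mathcal U_h$ be a deterministic class of functions $\cS\to[-H,H]$ that contains a $K^{-2}$-net of log-cardinality at most $C_0\zeta d\iota$. With probability at least $1-\delta/20$, the following holds for all $k,h$ and $f\in\mathcal U_h$. If
\begin{equation}\label{eq:berncond}
\zeta\,\VV_hf(s_h^i,a_h^i)\le\sigma_{i,h}^2\quad\text{and}\quad
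\zeta H\sqrt{d\iota}\,\|\phi_h^i\|_{(\Omega_h^k)^{-1}}\le\sigma_{i,h}^2\qquad\text{for all }i\in O_k,
\end{equation}
then $\big\|\sum_{i\in O_k}\sigma_{i,h}^{-2}\phi_h^i\eta_i(f)\big\|_{(\Omega_h^k)^{-1}}\le C(1+C_0)\sqrt{d\iota}$.
\end{lemma}

\begin{proof}
Condition on all delays, so that $O_k$ is deterministic. Fix $k,h$, abbreviate $\Omega=\Omega_h^k$, $\phi_i=\phi_h^i$ and $\sigma_i=\sigma_{i,h}$, and put $\alpha=\zeta\sqrt{d\iota}/4$. For fixed $x\in\R^d$ and $f'\in\mathcal U_h$, let
\[
Z_i=\sigma_i^{-2}(x^\top\phi_i)\,\eta_i(f')\,\ind\{2H\alpha|x^\top\phi_i|\le\sigma_i^2\},\qquad i\in O_k .
\]
The weight $\sigma_i$ is determined before $s_{h+1}^i$ is drawn. So, in order of play, the $Z_i$ are martingale differences with $|\alpha Z_i|\le1$. Let $v_i$ be the variance of $Z_i$ given everything that precedes $s_{h+1}^i$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E\exp(\sum_i(\alpha Z_i-\alpha^2v_i))\le1$.

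Apply Markov's inequality and a union bound, with $f'$ in the given net and $x$ in a $K^{-2}$-net of the Euclidean ball of radius $H$. With probability at least $1-e^{-\iota}$, all these pairs satisfy
\begin{equation}\label{eq:freed}
\sum_iZ_i\le\alpha\sum_iv_i+C(1+C_0)\zeta d\iota/\alpha .
\end{equation}

Now let $f$ satisfy \eqref{eq:berncond}. The norm to be bounded equals $\sum_i\sigma_i^{-2}(x_*^\top\phi_i)\eta_i(f)$ for some $x_*$ with $\|x_*\|_\Omega=1$, and $\|x_*\|\le\lambda^{-1/2}=H$. Replacing $x_*$ and $f$ by their nearest net points $x$ and $f'$ changes this sum by at most $4HK\cdot K^{-2}\le4$.

We have $\|x\|_\Omega\le1+K^{-2}\sqrt{K+1}\le2$, so $|x^\top\phi_i|\le2\|\phi_i\|_{\Omega^{-1}}$. By \eqref{eq:berncond}, every indicator in the definition of $Z_i$ equals one. Also, $\VV_hf'\le2\VV_hf+2K^{-4}\le4\sigma_i^2/\zeta$ at $(s_h^i,a_h^i)$. Therefore $\sum_iv_i\le4\|x\|_\Omega^2/\zeta\le16/\zeta$, and the right side of \eqref{eq:freed} is at most $C(1+C_0)\sqrt{d\iota}$. A union bound over $k$ and $h$ completes the proof.
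\end{proof}

\section{Regret Analysis for Warm-QPSVI}\label{app:two}

The choice of parameters gives
\begin{equation}\label{eq:nbound}
H^2n/L\le Cd^7H^6\iota^7\quad(L=1),\qquad H^2n/L\le C(2d)^L(dH\iota)^9\quad(L\ge2).
\end{equation}
If $K<n$, Theorem~\ref{thm:two} follows from $R(T)\le HK$. So in its proof and in the lemmas below we assume $n\le K$, which implies $d,H,J,\gamma\le K$. For the analysis, we let the warm-up run to completion even if it passes episode $K$.

Expectations $\E_\pi$ now include the draw of $s_1$. We write $\phi_t=\phi(s_t,a_t)$ and
\[
p=\frac{3d\iota}{J},\qquad \chi_t=\prod_{1\le t'<t}\big(1-g_{t'}(s_{t'})\big).
\]
We say that step $t$ is \emph{covered} if
\begin{equation}\label{eq:covered}
\Lambda_t\succeq\gamma B_t\qquad\text{and}\qquad\E_\pi[\chi_tg_t(s_t)]\le p\ \text{ for every Markov policy }\pi .
\end{equation}
Considering the cases $g_t(s)=1$ and $g_t(s)<1$ separately shows that
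\begin{equation}\label{eq:soft}
(1-g_t(s))\,\|\phi(s,a)\|_{B_t^{-1}}\le\sqrt{g_t(s)}\le1 .
\end{equation}
By \eqref{eq:soft} and the Cauchy--Schwarz inequality, a covered step satisfies, for every Markov $\pi$,
\begin{equation}\label{eq:avg}
\E_\pi\big[\chi_{t+1}\|\phi_t\|_{B_t^{-1}}\big]\le\sqrt p,\qquad
\E_\pi\big[\chi_{t+1}\|\phi_t\|_{\Lambda_t^{-1}}\big]\le\sqrt{p/\gamma}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\textbf{Step 1: cost of the warm-up.} There are $1+\lceil H/L\rceil\le3H/L$ batches. The start of a batch is determined by earlier delays, so the delays from that episode on are again i.i.d. By Hoeffding's inequality, at least $n$ of the first $4n$ of them are at most $\med$, except with probability $e^{-n/2}\le e^{-\iota}$. So with probability at least $1-\delta/10$, every batch lasts at most $4n+\med$ episodes. The regret of the warm-up is then at most $3H^2(4n+\med)/L$.

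\textbf{Step 2: widths after the warm-up.} By Lemmas~\ref{lem:warmconc} and~\ref{lem:cover}, all steps are covered with probability at least $1-\delta/5$. Let $k$ be an episode after the warm-up. All trajectories of $\cD_h$ have arrived, and $\bar\sigma^2\lambda=4\kappa\beta\ge\lambda_0$. Thus \eqref{eq:basic} gives $2\bar\sigma^2\overline\Omega_h^k\succeq\bar\sigma^2\Omega_h^k\succeq\Lambda_h$. Using the identity $1-\chi_{h+1}=\sum_{t\le h}\chi_tg_t(s_t)$ together with \eqref{eq:covered} and \eqref{eq:avg},
\[
\E_k\bar b_{k,h}\le H\,\E_{\pi_k}[1-\chi_{h+1}]+\sqrt2\,\beta\bar\sigma\,\E_{\pi_k}\big[\chi_{h+1}\|\phi_h\|_{\Lambda_h^{-1}}\big]
\le H^2p+\beta\bar\sigma\sqrt{2p/\gamma}.
\]
Here $H^2p\le3H/(dL\iota)$ and $\beta^2\bar\sigma^2p/\gamma\le C(d\iota)^{3/2}H/J^2\le C/(dL\iota)^2$. Hence $\E_k\bar b_{k,h}\le CH/(dL\iota)$.

\textbf{Step 3: the remaining episodes.} Apply Proposition~\ref{prop:master} with $\cK$ the set of episodes after the warm-up. By Step 2, $dH\iota\med\omega\le CH^2\med/L$. Adding the bound from Step 1 and using \eqref{eq:nbound} proves the theorem. The failure probabilities sum to less than $\delta$.
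\end{proof}

\subsection{Concentration for the warm-up}

Let $\Pi$ be the set of decision rules $\greedy(\ell)$, where the coefficients of $\ell$ have absolute value at most $2K$. Because of the rounding, $\log|\Pi|\le Cd^2\iota$. Let $\mathcal W$ be the set of functions with $\|f\|_\infty\le2$ that have one of the forms
\[
f(s)=(\psi_A^\top Z\psi_A)(s,\varpi(s)),\qquad
f(s)=\big(1-\max_a\|\phi(s,a)\|_{A^{-1}}^2\big)_+\,\phi(s,\varpi(s))^\top w .
\]
Here $\varpi\in\Pi$, $A\succeq I/K$, $\|Z\|_{\rm op}\le1$, $\|w\|\le2K$, and $\psi_A$ is the Euclidean projection of $A^{-1/2}\phi$ onto the unit ball. All matrices $A_j$ and $B_t$ in Algorithm~\ref{alg:two} are at least $I/K$.

For fixed $\varpi$, the first form is Lipschitz in $(A^{-1/2},Z)$ and the second in $(A^{-1},w)$. The ranges of these parameters and the Lipschitz constants are polynomial in $K$. So $\mathcal W$ contains a $1/K$-net of log-cardinality at most $Cd^2\iota$.

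\begin{lemma}\label{lem:warmconc}
Let $\mathsf C_t=\E_\rho[\phi_t\phi_t^\top]$, where $\rho$ is the policy that generated $\cD_t$. There is $\beta_0=Cd\sqrt\iota$, with $C$ independent of $c_\gamma$, such that the following holds with probability at least $1-\delta/5$. For all $t\in[H]$ and $f\in\mathcal W$,
\[
\Lambda_t\succeq\tfrac12(I+n\mathsf C_t),\qquad
|(\tP_t-\PP_t)f|\le\beta_0\|\phi\|_{\Lambda_t^{-1}},\qquad
|\tP_0f-\E f(s_1)|\le\beta_0/\sqrt n .
\]
\end{lemma}

\begin{proof}
Condition on all delays. The batch boundaries and the indices kept are then deterministic. Given the earlier batches, the trajectories kept from a batch are therefore i.i.d.\ under its policy.

Put $\mathsf A=\lambda_0I+n\mathsf C_t$. The matrix $\mathsf A^{-1/2}\Lambda_t\mathsf A^{-1/2}$ has mean $I$. It is the sum of $n$ independent rank-one matrices and $\lambda_0$ copies of $\mathsf A^{-1}$, all positive semidefinite and of norm at most $1/\lambda_0$. By Lemma~\ref{lem:standard}(b), the first claim fails at step $t$ with probability at most $de^{-\iota}$.

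For the second claim, condition also on the pairs $(s_t^i,a_t^i)$ for $i\in\cD_t$. For fixed $f\in\mathcal W$, the variables $\eta_i=f(s_{t+1}^i)-\PP_tf(s_t^i,a_t^i)$ are independent and centered, and each lies in an interval of length $4$. For a unit vector $x$, the coefficients $x^\top\Lambda_t^{-1/2}\phi_t^i$ have squares summing to at most one. Apply Hoeffding's inequality and a union bound over a $1/2$-net of the sphere and the net of $\mathcal W$. With probability at least $1-e^{-\iota}$, we get $\|\sum_i\phi_t^i\eta_i\|_{\Lambda_t^{-1}}\le Cd\sqrt\iota$ on the net. Passing to all of $\mathcal W$ adds at most $2\sqrt n/K\le2$. The regularization adds $\lambda_0\|\int f\,d\mu_t\|_{\Lambda_t^{-1}}\le2\sqrt{\lambda_0d}$. This proves the second claim.

The third claim follows from Hoeffding's inequality on the same net, with failure probability $e^{-\iota}$. The total failure probability is at most $(dH+H+1)e^{-\iota}\le\delta/5$.
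\end{proof}

We choose $c_\gamma$ so large that
\begin{equation}\label{eq:gamma}
\beta_0/\sqrt\gamma\le1/H,\qquad H\beta_0\sqrt{p/\gamma}\le\epsilon .
\end{equation}
This is possible because $\gamma\ge c_\gamma d^2H^2\iota$ and $p/\gamma\le3/(c_\gamma d^2H^2\iota^2J^2)$. Note also that $1/n\le p/\gamma$.

\subsection{Proof of coverage}

\begin{lemma}[Accuracy of the simulation]\label{lem:sim}
Work on the event of Lemma~\ref{lem:warmconc}. Consider iteration $h$ of the outer loop of Algorithm~\ref{alg:two}, and suppose that steps $1,\dots,h-1$ are covered. For round $j$, put $F_j=\E_{\pi^j}[\chi_h(\psi\psi^\top)(s_h,a_h)]$. Then
\[
\|\widehat F_j-F_j\|_{\rm op}\le\epsilon,\qquad
\E_\pi[\chi_hg_h(s_h)]\le\tr F_j+3\epsilon\quad\text{for every Markov }\pi .
\]
\end{lemma}

\begin{proof}
For a symmetric matrix $Z$ with $\|Z\|_{\rm op}\le1$, put $f_t(s)=\tr(ZG_t(s))$.

\textbf{Step 1: boundedness.} We show by backward induction, for all $Z$ at once, that $f_t\in\mathcal W$ and $\|f_t\|_\infty\le1+(h-t)/H$. This is clear for $t=h$. Suppose it holds for $t+1$. By \eqref{eq:warmreg}, $\tP_tf_{t+1}=\phi^\top w$ with $\|w\|\le2n\le2K$. The case $Z=I$ shows that $\pi_t^j\in\Pi$. By linearity,
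\begin{equation}\label{eq:rec}
f_t(s)=(1-g_t(s))\,(\tP_tf_{t+1})(s,\pi_t^j(s)).
\end{equation}
Lemma~\ref{lem:warmconc}, the bound $\Lambda_t\succeq\gamma B_t$ and \eqref{eq:soft} give $\|f_t\|_\infty\le\|f_{t+1}\|_\infty+\beta_0/\sqrt\gamma$. By \eqref{eq:gamma}, the claim holds for $t$.

\textbf{Step 2: telescoping.} For every Markov policy $\pi$,
\begin{equation}\label{eq:tele}
\tr(Z\widehat F_j)-\E_\pi[\chi_hf_h(s_h)]
=e_\pi+\sum_{t<h}\E_\pi\Big[\chi_t\big(f_t(s_t)-(1-g_t(s_t))\,\tP_tf_{t+1}(s_t,a_t)\big)\Big],
\end{equation}
where
\[
e_\pi=\tP_0f_1-\E f_1(s_1)+\sum_{t<h}\E_\pi\big[\chi_{t+1}(\tP_t-\PP_t)f_{t+1}(s_t,a_t)\big].
\]
By Step 1, Lemma~\ref{lem:warmconc}, \eqref{eq:avg} and \eqref{eq:gamma}, we have $|e_\pi|\le h\beta_0\sqrt{p/\gamma}\le\epsilon$.

For $\pi=\pi^j$, the sum in \eqref{eq:tele} vanishes by \eqref{eq:rec}. Hence $|\tr(Z(\widehat F_j-F_j))|\le\epsilon$. Taking $Z=xx^\top$ for unit vectors $x$ gives the first claim. Taking $Z=I$ gives $\tr\widehat F_j\le\tr F_j+\epsilon$.

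Now let $Z=I$ and let $\pi$ be any Markov policy. Each term of the sum in \eqref{eq:tele} is at least $-\epsilon/H$, because $\pi_t^j$ is greedy to within $\epsilon/H$. Since $\pi_h^j$ is greedy to the same accuracy and $A_j\preceq A_{J+1}=B_h$, we also have $f_h\ge g_h-\epsilon/H$. So $\tr\widehat F_j\ge\E_\pi[\chi_hg_h(s_h)]-2\epsilon$, which gives the second claim.
\end{proof}

\begin{lemma}[Coverage]\label{lem:cover}
On the event of Lemma~\ref{lem:warmconc}, every step $t\in[H]$ is covered.
\end{lemma}

\begin{proof}
We use induction over the outer loop. Consider iteration $h$, and suppose that all earlier steps are covered.

\textbf{Step 1: the step $h$.} Lemma~\ref{lem:sim} gives $0\preceq F_j\preceq\widehat F_j+\epsilon I\preceq F_j+I/J$. In particular, taking the positive part in the update of $A_j$ has no effect. Moreover, $A_j^{1/2}F_jA_j^{1/2}\preceq\E_{\pi^j}[\phi_h\phi_h^\top]$. Hence $A_{j+1}\preceq(1+1/J)A_j+\E_{\pi^j}[\phi_h\phi_h^\top]$. Iterating, and then using Lemma~\ref{lem:warmconc} and $n\ge6\gamma J$,
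\begin{equation}\label{eq:Bh}
B_h\preceq e\,(A_1+J\mathsf C_h)=\frac{eJ}{n}(I+n\mathsf C_h)\preceq\frac{2eJ}{n}\Lambda_h\preceq\frac{\Lambda_h}{\gamma}.
\end{equation}
On the other hand, since $\tr F_j\le1$,
\[
\log\frac{\det A_{j+1}}{\det A_j}\ge\log\det(I+F_j)\ge\log(1+\tr F_j)\ge\tfrac12\tr F_j .
\]
By \eqref{eq:Bh}, $\log(\det B_h/\det A_1)\le d\log(e(1+n))\le d\iota$. Thus $\sum_j\tr F_j\le2d\iota$. Averaging the second claim of Lemma~\ref{lem:sim} over $j$ gives
\[
\E_\pi[\chi_hg_h(s_h)]\le\frac{2d\iota}{J}+\frac{3}{2J}\le p .
\]
So step $h$ is covered. This completes the induction when $L=1$.

\textbf{Step 2: the steps $h<t\le\min\{h+L-1,H\}$.} Here $\Lambda_t=\gamma B_t$ by definition. Since $\rho$ follows $\upsilon$ at step $t$, Lemmas~\ref{lem:spanner} and~\ref{lem:warmconc} give
\[
\E_\rho g_t(s_t)\le4d^2\gamma\tr(\Lambda_t^{-1}\mathsf C_t)\le(2d)^3\gamma/n .
\]
Fix a Markov policy $\pi$, and let $f(s)=\E_\pi[g_t(s_t)\mid s_{h+1}=s]\in[0,1]$. Applying Lemma~\ref{lem:spanner} to the $t-h-1\le L-2$ intervening transitions gives $f(s)\le(2d)^{L-2}\E_\upsilon[g_t(s_t)\mid s_{h+1}=s]$. Therefore $\E_\rho f(s_{h+1})\le(2d)^{L+1}\gamma/n$.

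Write $\PP_hf=\phi^\top w$ with $\|w\|\le\sqrt d$. Since $\phi^\top w\in[0,1]$, we have $w^\top\mathsf C_hw\le\E_\rho f(s_{h+1})$. By \eqref{eq:Bh} and the choice $n=6\gamma J^2(2d)^L$,
\[
\|w\|_{B_h}^2\le\frac{eJ}{n}\big(d+(2d)^{L+1}\gamma\big)\le\frac{2d}{J}\le p .
\]
Finally, $\chi_t\le\chi_{h+1}$, and $\chi_{h+1}$ depends only on $s_1,\dots,s_h$. By \eqref{eq:avg} for the covered step $h$,
\[
\E_\pi[\chi_tg_t(s_t)]\le\E_\pi[\chi_{h+1}\phi_h^\top w]\le\|w\|_{B_h}\,\E_\pi\big[\chi_{h+1}\|\phi_h\|_{B_h^{-1}}\big]\le p .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:best}}

Let $\tau_0=\lceil d^6H^4\iota^6\rceil$ and $n_0=\lceil32\iota\rceil$, and run Algorithm~\ref{alg:one}. If $K\le n_0+\tau_0$, the claim follows from Theorem~\ref{thm:one} and $R(T)\le HK$.

Otherwise, after episode $n_0+\tau_0$ the learner knows which of $\tau_1,\dots,\tau_{n_0}$ exceed $\tau_0$. If at least a quarter of them do, it discards all earlier episodes and starts Algorithm~\ref{alg:two} with $L=1$, tuned for $K$ episodes. By Hoeffding's inequality, the observed fraction is within $1/8$ of $\Pr(\tau>\tau_0)$ with probability at least $1-\delta$. We intersect this event with that of Theorem~\ref{thm:one} for an uninterrupted run and that of Theorem~\ref{thm:two} for the restarted run. Stopping a run early cannot increase its regret.

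If there is no restart, then $\Pr(\tau>\tau_0)\le3/8$, so $\med\le\tau_0$. The delay term of Theorem~\ref{thm:one} is then at most $C\min\{dH^2\iota\E[\tau],\,d^7H^6\iota^7\}$.

If there is a restart, the regret is at most $C(dH\iota\sqrt T+H^2\E[\tau]+d^7H^6\iota^7)$, including the first $n_0+\tau_0$ episodes. In this case $\E[\tau]\ge\tau_0/8$, so the last two terms are also at most $CdH^2\iota\E[\tau]$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

Let $h_0=\lfloor H/2\rfloor$ and $\cA=[q]$ with $q\ge2$. There is an absorbing state $\bot$ with zero reward. A \emph{lock} is a state $s$ with a password $y\in[q]^{h_0}$. At a step $h\le h_0$ the reward at $s$ is zero, action $y_h$ stays at $s$, and every other action leads to $\bot$. At a step $h>h_0$, every action stays at $s$ and earns reward one. An episode started at $s$ earns $H-h_0\ge H/2$ if it \emph{opens} the lock by playing $y$, and zero otherwise.

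Give each pair of a lock and an action its own standard basis vector as a feature, and use one more basis vector for all pairs $(\bot,a)$. With $N$ locks, this satisfies Definition~\ref{def:linear} whenever $d\ge Nq+1$. Indeed, each coordinate of $\theta_h$ is $0$ or $1$, and each coordinate of $\mu_h$ is a probability measure or zero. We draw the passwords independently and uniformly, and put
\[
\ell=\log_q\tau+3,\qquad j_0=\max\{1,\lfloor h_0/(2\ell)\rfloor\}\ge c\,(1+H/\ell).
\]

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:lock}, each of the first $j_0\tau$ consecutive episodes at a new lock has expected regret at least $H/4$.

For (a), use one lock with $q=d-1$. Then $\ell\le C\log(d\tau)/\log d$, and the expected regret is at least $(H/4)\min\{K,j_0\tau\}$.

For (b), use $q=2$ and $N=\lfloor(d-1)/2\rfloor\ge d/4$ locks. Start $j_0\tau$ consecutive episodes at each lock in turn, and start any remaining episodes at $\bot$. Then $\ell\le C\log(2\tau)$, and the expected regret is at least $(H/4)\min\{K,Nj_0\tau\}$.

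In both cases, some fixed choice of passwords has at least the average regret.
\end{proof}

\begin{lemma}\label{lem:lock}
Suppose that $j_0\tau$ consecutive episodes start at a lock that has not been visited before. Each of them opens the lock with probability at most $1/2$.
\end{lemma}

\begin{proof}
Condition on the other passwords and on all of the learner's randomness, including that used to execute its policies. Each episode is then described by a \emph{guess} in $[q]^{h_0}$, namely the actions it plays for as long as it stays at the lock. Its trajectory is determined by the guess and the length of the common prefix of the guess and $y$.

Divide the episodes into blocks of length $\tau$. No feedback from a block arrives during that block. In particular, the guesses in the first block are independent of $y$, and each is correct with probability $q^{-h_0}\le1/2$. This settles the case $j_0=1$.

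In general, reveal $y$ from left to right as follows. After the guesses of a block are fixed, reveal one new symbol. Continue until no guess of the block agrees with the whole revealed prefix, or until no symbols remain. Let $D_j$ be the number of symbols revealed after block $j$, with $D_0=0$.

By induction, the revealed symbols determine all trajectories of the first $j$ blocks, and hence the guesses of block $j+1$. The unrevealed symbols remain independent and uniform. For $i\ge1$, the event $D_{j+1}-D_j>i$ requires one of the $\tau$ guesses to match the next $i$ symbols. Hence
\[
\E[D_{j+1}-D_j]\le1+\sum_{i\ge1}\min\{1,\tau q^{-i}\}\le\ell .
\]
If the lock is opened within $j_0$ blocks, then $D_{j_0}=h_0$. For $j_0\ge2$, Markov's inequality bounds the probability of this by $j_0\ell/h_0\le1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Use Theorem~\ref{thm:two} with $L=\min\{H,\lfloor\log K/(4\log(2d))\rfloor\}$. The condition on $K$ gives $L\ge2$ and $(2d)^L(dH\iota)^9\le\sqrt K$. We also have $H^2/L\le H+CH^2\log d/\log K$ and $\sqrt K\le dH\iota\sqrt T\le H\tau$. The failure event adds at most $\delta T=1$ to the expected regret. This proves the upper bound.

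The lower bound follows from Theorem~\ref{thm:lower}(a), because $\log(d\tau)\le2\log K$ and $\tau(1+H\log d/\log K)\le2K$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[{\cite[Lemmas 12 and 11]{abbasi}}]\label{lem:det}
(a) If $0\prec A\preceq B$, then $B\preceq(\det B/\det A)\,A$.

(b) If $\Sigma_1\succ0$ and $\Sigma_{k+1}=\Sigma_k+x_kx_k^\top$, then
$\sum_{k\le K}\min\{1,\|x_k\|_{\Sigma_k^{-1}}^2\}\le2\log(\det\Sigma_{K+1}/\det\Sigma_1)$.
\end{lemma}

\begin{lemma}\label{lem:mult}
Let $X_k\in[0,B]$ be $\cF_{k+1}$-measurable for $k\in[K]$. Each of the following holds with probability at least $1-e^{-\iota}$:
\[
\sum_kX_k\le2\sum_k\E_kX_k+B\iota,\qquad\sum_k\E_kX_k\le2\sum_kX_k+2B\iota .
\]
\end{lemma}

\begin{proof}
For $x\in[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp(\sum_k(X_k-2\E_kX_k)/B)$ and $\exp(\sum_k(\frac12\E_kX_k-X_k)/B)$ have mean at most one. Apply Markov's inequality.
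\end{proof}

\begin{lemma}\label{lem:standard}
(a) Take $M$ i.i.d.\ points in $\R^d$. With probability at least $1-e^{-\iota}$, the empirical and true probabilities of every halfspace differ by at most $C\sqrt{(d+\iota)/M}$.

(b) Let $X_i$ be finitely many independent positive semidefinite $d\times d$ matrices with $\|X_i\|_{\rm op}\le B$ and $\sum_i\E X_i=I$. Then $\sum_iX_i\succeq I/2$ with probability at least $1-de^{-1/(8B)}$.
\end{lemma}

Part (a) is the Vapnik--Chervonenkis bound \cite[Theorem 8.3.23]{vershynin} combined with the bounded differences inequality. Part (b) is the matrix Chernoff bound \cite[Theorem 1.1]{tropp}.

\end{document}
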